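\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ESS}{\widehat{\text{M-ESS}}}

\title{A sharp dimension threshold for an importance sampling\\ stopping rule under moment bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stopping rule of Agarwal, Vats and Elvira ends an importance sampling run once an estimated multivariate effective sample size reaches a preset level. That level stays bounded as the number $p$ of estimated expectations grows, but the coverage guarantee is for fixed $p$. We determine how far the guarantee extends. Let $N$ be the sample size at which the true effective sample size reaches the level. Suppose that the weights and the one-dimensional projections of the standardized weighted integrands have bounded moments of order $2+\delta$, where $0<\delta\le1$, and that the minimum run length is much larger than $p$ and at most $N/2$. We show that, as $p\to\infty$, coverage at termination is asymptotically nominal if $N\gg p^{1+1/(2\delta)}$. An example shows that this condition cannot be weakened: its coverage tends to zero if $N\ll p^{1+1/(2\delta)}$. Every critical exponent of at least $3/2$ already occurs for a Gaussian target and a Gaussian proposal that differ in one coordinate.
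\end{abstract}

\section{Introduction}

A single Monte Carlo run is often used to estimate many integrals at once. Given a target density $\pi$ on a space $\mathcal X$ and a function $h:\mathcal X\to\mathbb R^p$, the quantity sought is
\begin{equation}
\mu:=\int_{\mathcal X}h(x)\,\pi(dx)\,.
\end{equation}
Importance sampling (IS) estimates $\mu$ by a weighted average of draws from a proposal $q$. To decide how many draws are enough, \cite{agarwal} monitor a multivariate effective sample size (M-ESS) and stop when its estimate reaches a level $L$ determined by a tolerance $\epsilon$. Their Theorem~1 shows that, for a fixed problem, the confidence ellipsoid at termination has nominal coverage in the limit $\epsilon\to0$.

An attraction of the rule is that $L$ hardly depends on $p$: it tends to $2\pi e/\epsilon^2$ as $p\to\infty$. About as many effective samples are thus requested for a thousand expectations as for twenty. This raises the question that we answer here. How large can $p$ be, relative to the length of the run, before the coverage guarantee is lost?

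The theory behind the rule goes back to \cite{anscombe}, \cite{chow} and \cite{glynn}, and its multivariate form to \cite{vats}. These works keep the dimension fixed. A recent extension by \cite{blanchet} goes in a different direction, towards infinite variance. Within IS, the usual concern about dimension is that the weights collapse as the target and the proposal move apart \citep{bickel,agapiou,chatterjee}. No such collapse occurs in this paper, since the weights have bounded variance throughout.

The closest results concern Hotelling's $T^2$ at a fixed sample size $n$, which corresponds to equal weights. For data with independent and identically distributed (iid) coordinates, \cite{pan} obtain a central limit theorem with $p$ proportional to $n$. In the same model \cite{li} find sharp tail conditions, and show that asymmetric tails can shift the statistic. IS falls outside this model, because one weight multiplies all the coordinates of a draw. For dependent coordinates, the results on empirical likelihood of \cite{hjort} and \cite{chen} use four or more moments and reach at most $p=o(n^{1/2})$. The self-normalized Gaussian approximation of \cite{cai} needs only three moments, and its error bound is small only when $p=o(n^{1/3})$.

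We make two contributions. Let $N$ be the sample size at which the true M-ESS equals $L$. First, under moment bounds of order $2+\delta$ with $0<\delta\le1$ (Assumption~\ref{as:mom}) and a condition on the minimum run length (Assumption~\ref{as:min}), we prove that the rule is asymptotically valid as $p\to\infty$ whenever
\begin{equation}\label{eq:rho}
\rho:=\frac{p^{1+1/(2\delta)}}{N}\longrightarrow0\,.
\end{equation}
No symmetry and no independence between coordinates is needed. With three moments the range is $p=o(N^{2/3})$. Second, we show that \eqref{eq:rho} is the best possible condition under these assumptions. For every $\delta\in(0,1]$ we construct problems whose coverage is asymptotically nominal if and only if $\rho\to0$, and tends to zero if $\rho\to\infty$.

We work out two examples. The first has one rare heavy weight and gives the lower bound, together with the limiting coverage in the critical window. The second has a Gaussian target and a Gaussian proposal, the family on which \cite{agarwal} test their rule. The proposal is exact in all but one coordinate and has a finite asymptotic variance. Even so, the power of $p$ that the sample size must exceed can be arbitrarily large.

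\section{Importance Sampling with Many Expectations}

Let $X_1,X_2,\dots$ be iid from $q$, where $q>0$ wherever $\pi>0$, and let $\E$ denote expectation under $q$. Put $w=\pi/q$, $w_i=w(X_i)$ and $\bar w_i=w_i/\sum_{j\le n}w_j$. The procedure uses only the $\bar w_i$, so the normalization $\E w=1$ is harmless. The self-normalized estimator of $\mu$ is $\widetilde\mu=\sum_{i\le n}\bar w_ih(X_i)$. The target covariance and the asymptotic covariance of $\widetilde\mu$ are
\[
\Sigma=\E\big[w(h-\mu)(h-\mu)^T\big]\qquad\text{and}\qquad\Omega=\E\big[w^2(h-\mu)(h-\mu)^T\big]\,,
\]
with estimators
\[
\widehat\Sigma=\sum_{i=1}^n\bar w_i(h(X_i)-\widetilde\mu)(h(X_i)-\widetilde\mu)^T,\qquad
\widehat\Omega=n\sum_{i=1}^n\bar w_i^2(h(X_i)-\widetilde\mu)(h(X_i)-\widetilde\mu)^T.
\]
Fix $\alpha\in(0,1)$. The confidence ellipsoid $C_\alpha(n)$ contains $\mu$ exactly when
\begin{equation}
H_n:=n(\widetilde\mu-\mu)^T\widehat\Omega^{-1}(\widetilde\mu-\mu)<\chi^2_{1-\alpha,p}\,.
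\end{equation}
Writing $|\cdot|$ for the determinant of a matrix, set
\[
\ESS_n=n\,\frac{|\widehat\Sigma|^{1/p}}{|\widehat\Omega|^{1/p}}\,,\qquad
L=\frac{2^{2/p}\pi}{(p\Gamma(p/2))^{2/p}}\,\frac{\chi^2_{1-\alpha,p}}{\epsilon^2}\,,\qquad
N=L\,\frac{|\Omega|^{1/p}}{|\Sigma|^{1/p}}\,.
\]
We take $\ESS_n=0$ if $\widehat\Omega$ is singular or undefined. With a minimum run length $n^*$, the rule of \cite{agarwal} stops at
\begin{equation}\label{eq:T}
T=\inf\{n\ge n^*:\ESS_n\ge L\}\,.
\end{equation}

All limits below are taken as $p\to\infty$, and each of $\pi$, $q$, $h$, $\epsilon$ and $n^*$ may depend on $p$. Stirling's formula gives $L\sim2\pi e/\epsilon^2$ \citep[cf.][]{vats}. The standardized weighted integrands are
\[
Y=\Omega^{-1/2}\,w\,(h-\mu)\qquad\text{and}\qquad U=\Sigma^{-1/2}\sqrt w\,(h-\mu)\,,
\]
so that $\E Y=0$ and $\E YY^T=\E UU^T=I_p$.

\begin{assumption}\label{as:mom}
The matrices $\Sigma$ and $\Omega$ are finite and positive definite. For some $\delta\in(0,1]$ and $M<\infty$ that do not depend on $p$, and for all unit vectors $u$,
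\[
\E w^{2+\delta}\le M,\qquad\E|u^TY|^{2+\delta}\le M,\qquad\E|u^TU|^{2+\delta}\le M\,.
\]
\end{assumption}

\begin{assumption}\label{as:min}
The minimum run length satisfies $p/n^*\to0$ and $n^*\le N/2$.
\end{assumption}

Assumption~\ref{as:mom} is a Lyapunov condition on the three averages that the rule computes. Assumption~\ref{as:min} ensures that the determinants are not consulted while the sample size is comparable to $p$, and that it is the M-ESS, rather than $n^*$, that ends the run. It implies that
\[
\gamma:=p/N\longrightarrow0\,.
\]

\section{Coverage at Termination}\label{sec:main}

Our first result extends the guarantee of \cite{agarwal} to growing dimension. All proofs are in the Appendix.

\begin{theorem}\label{th:valid}
Under Assumptions~\ref{as:mom} and~\ref{as:min}, $T/N\to1$ in probability. If in addition $\rho=p^{1+1/(2\delta)}/N\to0$, then $\Pr\{\mu\in C_\alpha(T)\}\to1-\alpha$.
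\end{theorem}

The next result shows that the guarantee extends no further. Let $\Phi$ be the standard normal distribution function and $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$.

\begin{theorem}\label{th:sharp}
Let $\delta\in(0,1]$, and let the tolerances satisfy $p\epsilon^2\to0$. For large $p$ there are problems that satisfy Assumption~\ref{as:mom} with this $\delta$ and an absolute constant $M$, have $N\sim2\pi e/\epsilon^2$, and obey
\[
\Pr\{\mu\in C_\alpha(T)\}=\Phi\Big(z_{1-\alpha}-\frac{c_\delta}{\sqrt2}\,\rho^{\delta}\Big)+o(1)
\]
for every choice of $n^*$ that satisfies Assumption~\ref{as:min}. Here $c_\delta=1$ for $\delta<1$, and $c_1=3$.
\end{theorem}

The construction appends perfectly sampled coordinates to a scalar problem $(\pi_0,q_0,h_0)$, which may depend on $p$. We call a problem \emph{padded} if
\[
\pi=\pi_0\otimes\mathcal N(0,I_{p-1}),\qquad q=q_0\otimes\mathcal N(0,I_{p-1}),\qquad h(x_0,x')=(h_0(x_0),x')\,.
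\]
Let $\tau=\E w^2$ and $v=w^2/\tau$. Then $Y=(y,\sqrt v\,G)$, where the scalars $y$ and $v$ are functions of $x_0$, and $G$ is an independent standard normal vector. With $r(x)=x/(1+x)$, define
\[
a_y=\E[y\,r(\gamma v)],\qquad a_w=\E[w\,r(\gamma v)],\qquad c_{wy}=\E[wy]\,.
\]
Set $\bar a=0$ if $(w,y)$ and $(w,-y)$ have the same law, and $\bar a=\E[|y|\,r(\gamma v)]$ otherwise.

\begin{theorem}\label{th:padded}
Consider padded problems that satisfy Assumptions~\ref{as:mom} and~\ref{as:min}, and suppose that $\bar a=O(|a_y|+\gamma)$. Then
\[
\Pr\{\mu\in C_\alpha(T)\}=\Phi\Big(z_{1-\alpha}-\frac{D}{\sqrt{2p}}\Big)+o(1)\,,
\]
where
\begin{equation}\label{eq:D}
D:=N(a_y-\gamma c_{wy})^2+p(2a_w-\gamma\tau)\asymp N\bar a^2+pa_w\,.
\end{equation}
\end{theorem}

The first term of $D$ has a simple interpretation. Because of the added coordinates, a draw has leverage close to $r(\gamma v)$, and this is of order one once its weight reaches $\sqrt{N/p}$. Multiplication by $\widehat\Omega^{-1}$ discounts each draw by its leverage. The statistic therefore behaves as if the largest weights had been trimmed, although $\widetilde\mu$ trims nothing. If the largest weights occur on one side of the target, a bias $a_y$ results, and $H_T$ acquires a noncentrality of about $Na_y^2$. The remaining terms come from centering $\widehat\Omega$ at $\widetilde\mu$ instead of $\mu$.

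\begin{remark}
When $q=\pi$, the rule stops at $\lceil L\rceil$ with probability tending to one, and $H_n$ is Hotelling's $T^2$. Theorem~\ref{th:valid} thus includes the chi-squared calibration of $T^2$ for $p\to\infty$ and $p^{1+1/(2\delta)}=o(n)$, assuming only bounded moments of order $2+\delta$ for the standardized projections.
\end{remark}

\begin{remark}\label{rem:sn}
Rule \eqref{eq:T} is the form that \cite{agarwal} implement. Their theorem is stated for a version that adds $1/n$ to the $p$th root of the volume of $C_\alpha(n)$. All our theorems hold for that version too if $|\Omega|^{1/p}$ is bounded away from zero, as it is in both examples.
\end{remark}

\begin{remark}\label{rem:inflate}
The failure beyond the threshold is a failure of calibration. Under Assumptions~\ref{as:mom} and~\ref{as:min} alone, dilating $C_\alpha(T)$ about its center by any fixed factor larger than one gives coverage tending to one.
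\end{remark}

\section{Examples}

Both examples are padded problems in which $h$ is the identity. The calculations are in Appendix~\ref{app:examples}.

\subsection{A Rare Heavy Weight}\label{ex:rare}

Let $t=\sqrt{L/p}$, which tends to infinity when $p\epsilon^2\to0$. On $\{-1,1,2\}$, take
\[
q_0(2)=t^{-2-\delta}\qquad\text{and}\qquad\pi_0(2)=t^{-1-\delta}\,,
\]
and let each distribution split its remaining mass equally between $-1$ and $1$. The point $2$ has weight $t$, and the other two points have weight close to one.

These are the problems of Theorem~\ref{th:sharp}. By the usual measures the proposal is asymptotically perfect: the variance of the weights tends to zero, and the true M-ESS per draw tends to one. However, a run contains on average about $pt^{-\delta}$ heavy draws, each with leverage near $1/2$. They shift $H_T$ by $D\sim c_\delta\,p\gamma^\delta$, while its fluctuations are on the scale $\sqrt{2p}$.

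\subsection{Multivariate Normal}\label{ex:normal}

The scalar problem need not change with $p$. Fix $\nu\in\mathbb R$ and $\sigma^2>1/2$, and let
\[
\pi=\mathcal N(0,I_p),\qquad q=\mathcal N(\nu,\sigma^2)\otimes\mathcal N(0,I_{p-1}),\qquad h(x)=x\,.
\]
Since $\sigma^2>1/2$, both $\tau=\E w^2$ and $\Omega$ are finite, and the theorem of \cite{agarwal} applies for each fixed $p$. Moreover $N\sim2\pi e\tau/\epsilon^2$. Define
\[
\beta^*=
\begin{cases}
\max\Big\{\dfrac32,\ \dfrac1{\sigma^2}\Big\}, & \nu=0,\\[3mm]
\max\Big\{\dfrac32,\ \dfrac{3\sigma^2-1}{4\sigma^2-2}\Big\}, & \nu\ne0.
\end{cases}
\]

\begin{theorem}\label{th:normal}
In this example, let $\epsilon^{-2}=p^\beta$ for a fixed $\beta>1$, and let Assumption~\ref{as:min} hold. Then $\Pr\{\mu\in C_\alpha(T)\}$ tends to $1-\alpha$ if $\beta>\beta^*$, and to $0$ if $\beta<\beta^*$.
\end{theorem}

When the proposal has the same mean as the target, as in the Gaussian experiments of \cite{agarwal}, the critical exponent is below $2$. Any fixed error in the mean changes this, since then $\beta^*\to\infty$ as $\sigma^2\downarrow1/2$. At $\sigma^2=0.55$, for instance, the exponent is about $1.82$ if $\nu=0$, and is $3.25$ otherwise. In particular, a finite $\Omega$ and a bounded variance of the weights do not guarantee validity at any given polynomial sample size.

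\section{Discussion}

The level of the M-ESS rule is essentially free of the dimension, but the sample size that calibrates its ellipsoid is not. Under Assumptions~\ref{as:mom} and~\ref{as:min}, the worst-case requirement is exactly $N\gg p^{1+1/(2\delta)}$. Moments beyond the third do not help, since the exponent $3/2$ is needed even when $q=\pi$ is Gaussian. Sequential stopping itself costs nothing here. Lemma~\ref{lem:time} replaces $T$ by a deterministic time on both sides of the threshold.

Our results are asymptotic, and we have not studied minimum run lengths comparable to $p$. Remark~\ref{rem:inflate} gives a conservative remedy beyond the threshold. It remains open whether the shift can be estimated well enough to restore nominal coverage throughout the range $p=o(N)$.

\appendix
\section{Appendix}

\subsection{Notation and Basic Estimates}

Assumptions~\ref{as:mom} and~\ref{as:min} are in force and $p$ is large. The symbol $\lesssim$ hides constants that do not depend on $p$. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\kappa$ for the $L^\kappa$ norm. Put
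\[
\kappa=2+\delta,\qquad\theta=\frac{1+\delta}2,\qquad\text{so that}\qquad\kappa=1+2\theta,\qquad\max\{\tfrac12,\delta\}\le\theta\le1\,.
\]
We often use $r(x)\le x^a$ for $0\le a\le1$, and H\"older's inequality for products of total degree $\kappa$. Minkowski's inequality gives $\E\|Y\|^\kappa\le Mp^{\kappa/2}$, and likewise for $U$. \emph{Random signs} $\xi_i$ are iid, uniform on $\{-1,1\}$, and independent of the sample.

With sums over $i\le n$, define
\[
W_n=\sum w_i,\quad S_n=\sum Y_i,\quad g_n=\sum w_iY_i,\quad V_n=\sum Y_iY_i^T,\quad V_n'=\sum U_iU_i^T,
\]
\[
Q_n=S_n^TV_n^{-1}S_n,\qquad R_n=S_n^TV_n^{-1}g_n,\qquad B_n=\sum w_i^2-g_n^TV_n^{-1}g_n\,.
\]
We drop the index $n$ when convenient. Since $B$ is a residual sum of squares, $0\le B\le\sum w_i^2$, and hence $R^2\le Q\sum w_i^2$.

\paragraph{Identities.}
We have $\Omega^{-1/2}(\widetilde\mu-\mu)=S/W$. With $x=V^{-1/2}S$ and $A=I-xg^TV^{-1/2}/W$,
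\[
\frac{W^2}{n}\,\Omega^{-1/2}\widehat\Omega\,\Omega^{-1/2}=\sum(Y_i-\bar w_iS)(Y_i-\bar w_iS)^T=V^{1/2}\Big(AA^T+\frac{B}{W^2}xx^T\Big)V^{1/2}.
\]
Here $|A|=1-R/W$ and $Ax=(1-R/W)x$. Similarly, with $S'=\Sigma^{-1/2}\Omega^{1/2}S$, we have $W\Sigma^{-1/2}\widehat\Sigma\Sigma^{-1/2}=V'-S'S'^T/W$. Suppose that $V$ and $V'$ are invertible and $R\ne W$. The rank-one formulas for determinants and inverses then give
\begin{equation}\label{eq:ident}
H_n=\frac{Q_n}{J_n}\,,\qquad\frac{\ESS_n}{L}=\frac{W_n}{N}\Big(\frac{|V_n'|J_n'}{|V_n|J_n}\Big)^{1/p},
\end{equation}
where
\[
J=\Big(1-\frac RW\Big)^2+\frac{QB}{W^2}\,,\qquad J'=1-\frac{S'^TV'^{-1}S'}{W}\,.
\]
We also have $\|S'\|\lesssim\|S\|$. Indeed, for a unit vector $u$, interpolation between $L^1$ and $L^\kappa$ and the Cauchy--Schwarz inequality give $1\lesssim(\E|u^TY|)^2\le u^T\Omega^{-1/2}\Sigma\Omega^{-1/2}u$. So $\Omega\preceq C\Sigma$ for a constant $C$.

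Now add one draw $(w,Y)$ to the sample, and put
\[
\ell=Y^TV^{-1}Y,\qquad b=Y^TV^{-1}S,\qquad c=Y^TV^{-1}g\,.
\]
By the Sherman--Morrison formula, the increments are
\begin{equation}\label{eq:update}
\Delta Q=\frac{\ell-b^2+2b}{1+\ell},\qquad\Delta R=c+\frac{(w-c)(\ell+b)}{1+\ell},\qquad\Delta B=\frac{(w-c)^2}{1+\ell}\,.
\end{equation}

\paragraph{The smallest eigenvalue.}
The next bound is known in sharper forms \citep{yaskov,koltchinskii}. We include a short proof of the version that we need.

\begin{lemma}\label{lem:eig}
For each $\eta\in(0,1)$ there is $c_0=c_0(\eta,\delta,M)>0$ such that $\Pr\{\lambda_{\min}(V_n)<(1-\eta)n\}\le e^{-c_0n}$ for all $n\ge p/c_0$. The same holds for $V_n'$.
\end{lemma}

\begin{proof}
Choose $K$ with $MK^{-\delta}\le\eta/3$ and let $f(x)=\min\{x^2,K^2\}$. Then $\E f(u^TY)\ge1-\eta/3$ for unit $u$. By symmetrization and contraction, $\sup_{\|u\|=1}\sum_i\{\E f(u^TY)-f(u^TY_i)\}$ has mean at most $4K\,\E\|\sum\xi_iY_i\|\le4K\sqrt{np}$. This is at most $\eta n/3$ if $c_0$ is small. By the bounded differences inequality, the supremum exceeds its mean by $\eta n/3$ with probability at most $\exp\{-2\eta^2n/(9K^4)\}$. We did not use $\E Y=0$, so the proof also applies to $U$.
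\end{proof}

Call $V$ \emph{regular} if $V\succeq(N/4)I$. For a sample size between $N/3$ and $2N$, Lemma~\ref{lem:eig} shows that $V$ is regular except with probability exponentially small in $N$. For regular $V$,
\[
\ell\le4\|Y\|^2/N,\qquad\|V^{-1}S\|\le4\|S\|/N,\qquad\|V^{-1}g\|^2\le4\textstyle\sum w_i^2/N\,.
\]
The Marcinkiewicz--Zygmund inequality, applied to each coordinate, gives $\E\|S\|^\kappa\lesssim(Np)^{\kappa/2}$. Suppose that the added draw is independent of the sample. After multiplying each variable by the indicator that $V$ is regular, we obtain
\begin{equation}\label{eq:moments}
\|b\|_\kappa+\|\sqrt\ell\|_\kappa\lesssim\sqrt\gamma\,,\qquad\|c\|_\kappa+\|w\|_\kappa\lesssim1\,.
\end{equation}
These bounds persist if some of the $Y_i$ are multiplied by random signs, which leaves $V$ unchanged.

\subsection{The Termination Time}

\begin{lemma}\label{lem:time}
We have $T/N\to1$ in probability. Moreover, there are deterministic integers $n_0\sim N$ such that $H_T=H_{n_0}+o_P(\sqrt p)$.
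\end{lemma}

\begin{proof}
\emph{Step 1: first order.} Sample averages are reverse martingales, so their deviations for all $n\ge n^*$ are controlled by the $L^1$ deviation at $n^*$. The variables $w$, $w^2$, $\|Y\|^2/p$ and $\|U\|^2/p$ are bounded in $L^{\kappa/2}$, and $\E\|S_{n^*}/n^*\|\le\sqrt{p/n^*}\to0$. Combine this with Lemma~\ref{lem:eig} and a union bound. Uniformly in $n\ge n^*$, we get $\sum w_i^2/n=O_P(1)$ and $\|S_n\|/n=o_P(1)$, while each of
\[
W_n/n,\qquad\lambda_{\min}(V_n)/n,\qquad\tr V_n/(np)
\]
is $1+o_P(1)$. The same is true with $V_n'$ in place of $V_n$. By the inequalities between harmonic, geometric and arithmetic means, again uniformly,
\begin{equation}\label{eq:trace}
|V_n|^{1/p}=(1+o_P(1))\,n,\qquad\tr V_n^{-1}=(1+o_P(1))\,p/n\,,
\end{equation}
and likewise for $V_n'$. Also $Q_n/n=o_P(1)$, so $J_n$ and $J_n'$ are $1+o_P(1)$ uniformly. By \eqref{eq:ident}, $\ESS_n/L=(1+o_P(1))\,n/N$ uniformly in $n\ge n^*$. As $n^*\le N/2$, this gives $T/N\to1$.

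\emph{Step 2: increments.} Let $F_n=\log(\ESS_n/L)$. We claim that, uniformly in $k,n\in[N/2,2N]$,
\begin{equation}\label{eq:slope}
F_n-F_k=(1+o_P(1))\log(n/k)+o_P(p^{-1/2})\,.
\end{equation}
The increment of $\log|V_n|$ is $\log(1+\ell)$. Both $\ell-\log(1+\ell)$ and $\log^2(1+\ell)$ lie between $0$ and $\min\{\ell,\ell^2\}\le\ell^{\kappa/2}$. So, when $V_n$ is regular, the increment has conditional mean $\tr V_n^{-1}+O(\gamma^{\kappa/2})$ and conditional variance $O(\gamma^{\kappa/2})$. Multiply each increment by the indicator that $V_n$ is regular; all these indicators equal one with probability tending to one. Since $N\gamma^{\kappa/2}=p\gamma^{\delta/2}=o(p)$, Doob's inequality and \eqref{eq:trace} give
\[
\log|V_n|-\log|V_k|=(1+o_P(1))\,p\log(n/k)+o_P(\sqrt p)
\]
uniformly. The same holds for $V'$. Finally, $\log(W_n/n)=O_P(N^{-1/2})$ uniformly in this range. Now \eqref{eq:slope} follows from \eqref{eq:ident}.

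\emph{Step 3: concentration.} Let $k$ be an integer median of $T$, so that $k\sim N$. Let $\psi$ be the function on $[0,\infty)$ that equals $\log x$ for $x\ge N/4$ and has derivative $\min\{4/N,1/x\}$. Adding $Y_jY_j^T$ to $V_k-Y_jY_j^T$ moves the eigenvalues across intervals of total length $\|Y_j\|^2$. These intervals do not overlap, by interlacing. Since $\psi'$ is nonincreasing,
\[
0\le\tr\psi(V_k)-\tr\psi(V_k-Y_jY_j^T)\le\int_0^{\|Y_j\|^2}\psi'(x)\,dx\le2\log\big(1+4\|Y_j\|^2/N\big)\,.
\]
By the Efron--Stein inequality, $\tr\psi(V_k)$ has variance $O(N\gamma^{\kappa/2})=o(p)$. It equals $\log|V_k|$ when $V_k$ is regular. The same applies to $V_k'$. Hence $F_k=f_p+o_P(p^{-1/2})$ for deterministic numbers $f_p$.

With probability tending to one, $F_{T-1}<0\le F_T$. So \eqref{eq:slope} gives $F_T=o_P(p^{-1/2})$, and then
\[
-f_p=(1+o_P(1))\log(T/k)+o_P(p^{-1/2})\,.
\]
Each of the events $\{T\ge k\}$ and $\{T\le k\}$ has probability at least $1/2$. This forces $f_p=o(p^{-1/2})$, and therefore $T-k=o_P(N/\sqrt p)$. We can thus choose deterministic integers $n_0\sim N$ and $d=o(N/\sqrt p)$ with $\Pr\{n_0\le T\le n_0+d\}\to1$.

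\emph{Step 4: oscillation.} By \eqref{eq:update},
\[
|\Delta Q-2b|\le(|b|+\sqrt\ell)^2,\qquad|\Delta R-c|\le|w-c|\,(|b|+\sqrt\ell),\qquad0\le\Delta B\le(w-c)^2.
\]
Insert indicators of regularity as in Step~2. Then $b$ and $c$ are martingale differences. By \eqref{eq:moments} and Doob's inequality, the largest changes over the window $[n_0,n_0+d]$ are
\begin{align*}
O_P(\sqrt{d\gamma}+d\gamma)&=o_P(\sqrt p)&&\text{for }Q,\\
O_P(\sqrt d+d\sqrt\gamma)&=o_P(\sqrt N)&&\text{for }R,\\
O_P(d)&=o_P(N/\sqrt p)&&\text{for }B\text{ and }W.
\end{align*}
At time $n_0$ we have $Q=O_P(p)$, $R=O_P(\sqrt{pN})$, $B=O_P(N)$ and $W=(1+o_P(1))N$. Hence $J_T-J_{n_0}=o_P(p^{-1/2})$, and \eqref{eq:ident} gives $H_T-H_{n_0}=o_P(\sqrt p)$.
\end{proof}

For the version in Remark~\ref{rem:sn}, subtract $2\log\{1+n^{-1}\text{Vol}(C_\alpha(n))^{-1/p}\}$ from $F_n$. By Step~1, $\text{Vol}(C_\alpha(n))^{2/p}=(1+o_P(1))\,2\pi e|\Omega|^{1/p}/n$ uniformly in $n\ge n^*$. The subtracted term is therefore uniformly $O_P(n^{-1/2})$, and the proof is unchanged. The stopping rule enters the remaining arguments only through Lemma~\ref{lem:time}.

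\subsection{A Bilinear Estimate}

For a regular matrix $V$, define
\[
m(V)=\E\big[Y_0\,r(Y_0^TV^{-1}Y_0)\big]=-\E\Big[\frac{Y_0}{1+Y_0^TV^{-1}Y_0}\Big]\,,
\]
where the expectation is over an independent copy $Y_0$ of $Y$. This is the bias caused by discounting a draw by its leverage. For unit $u$, we have $|u^Tm(V)|\le\E[|u^TY_0|(4\|Y_0\|^2/N)^\theta]$. Hence
\begin{equation}\label{eq:m}
\|m(V)\|\lesssim\gamma^\theta.
\end{equation}
Bounding $S^TV^{-1}m(V)$ by the Cauchy--Schwarz inequality would lose the sharp exponent. The next lemma shows that $V^{-1}S$ is nearly orthogonal to $m(V)$, although both are computed from the same sample.

\begin{lemma}\label{lem:bilinear}
Let $n\in[N/2,2N]$ and $s=\sqrt N+N\gamma^\theta$. Let $\mathcal A$ be the event that $V_n-Y_jY_j^T$ is regular for all $j\le n$. Then
\[
\text{(a)}\quad\E\big[|R_n|;\mathcal A\big]\lesssim s\,,\qquad\qquad\text{(b)}\quad\E\big[|S_n^TV_n^{-1}m(V_n)|;\mathcal A\big]\lesssim\gamma^\theta s/N\,.
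\]
Part (b) holds with the same constant if any fixed subset of the $Y_i$ is multiplied by random signs.
\end{lemma}

\begin{proof}
In this proof, let $g=\sum w_iY_i$ in case (a) and $g=N\gamma^{-\theta}m(V)$ in case (b). In both cases we must show that $R=S^TV^{-1}g$ satisfies $\E[|R|;\mathcal A]\lesssim s$. Let $\varphi(x)=\max\{-1,\min\{1,x/s\}\}$. Then
\[
|R|\le s+R\varphi(R)=s+\sum_{j=1}^nY_j^TV^{-1}g\,\varphi(R)\,.
\]
It suffices to show that each summand has expectation $O(s/N)$ on $\mathcal A$.

Fix $j$, and mark quantities computed without the $j$th draw by a subscript $(j)$. Let $\mathcal A_j\supset\mathcal A$ be the event that $V_{(j)}$ is regular. Define $\ell$, $b$ and $c$ by adding the $j$th draw to the others, and put $\Delta=g-g_{(j)}$. The bounds \eqref{eq:moments} hold on $\mathcal A_j$ in both cases, since in case (b) we have $\|V_{(j)}^{-1}g_{(j)}\|\lesssim1$ by \eqref{eq:m}. The Sherman--Morrison formula gives
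\begin{equation}\label{eq:loo}
Y_j^TV^{-1}g-c=-c\,r(\ell)+Y_j^TV^{-1}\Delta,\qquad R-R_{(j)}=\frac{c(1-b)}{1+\ell}+S^TV^{-1}\Delta\,.
\end{equation}
As $Y_j$ is centered and independent of the other draws, $\E[c\,\varphi(R_{(j)});\mathcal A_j]=0$. Replacing $\mathcal A_j$ by $\mathcal A$ changes this by $O(\Pr(\mathcal A^c)^{1/2})$, which is exponentially small in $N$. It therefore remains to prove
\begin{equation}\label{eq:two}
\E\big[|Y_j^TV^{-1}g-c|;\mathcal A_j\big]\lesssim\gamma^\theta,\qquad
\E\big[|c|\min\{1,|R-R_{(j)}|/s\};\mathcal A_j\big]\lesssim s/N\,.
\end{equation}
All expectations below are restricted to $\mathcal A_j$.

\emph{Case (a).} Here $\Delta=w_jY_j$, so $Y_j^TV^{-1}\Delta=w_jr(\ell)$ and $S^TV^{-1}\Delta=w_j(b+\ell)/(1+\ell)$. Put $\zeta=|c|+w_j$. The first expectation in \eqref{eq:two} is at most $\E[\zeta\ell^\theta]\lesssim\gamma^\theta$. Since $|R-R_{(j)}|\le\zeta(1+|b|)$, the second is at most
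\[
\E\big[\zeta^2/s+\zeta^{1+\theta}|b|^\theta/s^\theta\big]\lesssim s^{-1}+\gamma^{\theta/2}s^{-\theta}\le2s/N\,.
\]
The last step uses $s^2\ge N$ and $s^{1+\theta}\ge s\sqrt s\ge N\gamma^{\theta/2}$.

\emph{Case (b).} The terms of \eqref{eq:loo} that do not involve $\Delta$ are handled as in case (a), with $\zeta=|c|$. For the others, write
\[
V_{(j)}^{-1}-V^{-1}=zz^T,\qquad z=\frac{V_{(j)}^{-1}Y_j}{\sqrt{1+\ell}},\qquad\|V^{-1}Y_j\|^2\le\|z\|^2\le\frac{4r(\ell)}N\,.
\]
We have $|r(x)-r(x')|\le|x-x'|^\theta$ for $x,x'\ge0$. So for unit $u$, integrating over $Y_0$ only,
\[
|u^T\{m(V)-m(V_{(j)})\}|\le\E\big[|u^TY_0|\,|z^TY_0|^{2\theta}\big]\le M\|z\|^{2\theta}.
\]
Thus $\|\Delta\|\lesssim N^{1-\theta}\gamma^{-\theta}\ell^\theta$. Consequently,
\[
\E|Y_j^TV^{-1}\Delta|\lesssim N^{1/2-\theta}\gamma^{-\theta}\,\E\ell^{\kappa/2}\lesssim N^{1/2-\theta}\gamma^{1/2}=p^{1/2-\theta}\gamma^\theta\le\gamma^\theta,
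\]
which proves the first bound in \eqref{eq:two}. Next, $|S^TV^{-1}\Delta|\lesssim(N^{-1/2}+\|S_{(j)}\|/N)\|\Delta\|$. Given the other draws, $|c|\,\|\Delta\|$ has conditional mean $O(N^{1-\theta})$. Therefore
\[
\frac1s\,\E\big[|c|\,|S^TV^{-1}\Delta|\big]\lesssim\frac{\sqrt\gamma\,N^{1-\theta}}{s}\le\frac sN\,,
\]
because $s^2\ge N^{3/2}\gamma^\theta=p^{\theta-1/2}N^{2-\theta}\sqrt\gamma$. This proves the second bound.
\end{proof}

\subsection{Proof of Theorem~\ref{th:valid}}\label{app:valid}

By Lemma~\ref{lem:time}, we may work at the deterministic time $n=n_0$. We compare $Q_n$ with a sign-symmetrized version by Lindeberg's method. \cite{li} use this strategy for iid coordinates, replacing one coordinate at a time. Here whole draws are replaced, and Lemma~\ref{lem:bilinear} takes the place of independence between coordinates.

\begin{proof}
\emph{Step 1: the symmetrized statistic.} Let $P$ be the projection of $\mathbb R^n$ onto the column space of the matrix with rows $Y_i^T$. Then $Q_n=\mathbf 1^TP\mathbf 1$, which we take as the definition of $Q_n$ if $V_n$ is singular. Replacing each $Y_i$ by $\xi_iY_i$ turns $Q_n$ into $\xi^TP\xi$.

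We use the following central limit theorem \citep[][and, with a rate, \citealp{li}, Lemma~3.2]{dejong}. If $K$ is a symmetric matrix with zero diagonal and $\|K\|_{\rm op}^2/\tr K^2\to0$, then $\xi^TK\xi/(2\tr K^2)^{1/2}\xrightarrow{d}\mathcal N(0,1)$. Take $K=P-\operatorname{diag}P$, so that $\|K\|_{\rm op}\le1$. On $\mathcal A$ we have $\tr P=p$ and $P_{ii}=r(\ell_i)$, where $\ell_i=Y_i^TV_{(i)}^{-1}Y_i$. By \eqref{eq:moments}, $\sum P_{ii}^2\le\sum\ell_i^{\kappa/2}=o_P(p)$, so $\tr K^2=(1+o_P(1))p$. Conditioning on $P$ gives
\begin{equation}\label{eq:signclt}
\frac{\xi^TP\xi-p}{\sqrt{2p}}\xrightarrow{d}\mathcal N(0,1)\,.
\end{equation}
This step does not require $\rho\to0$.

\emph{Step 2: removing the signs.} Fix $t\in\mathbb R$ and let $f(x)=\exp\{\mathrm it(x-p)/\sqrt{2p}\}$. Introduce the signs one at a time. At the $i$th replacement, let $Q$, $S$, $V$ and $\mathcal A$ refer to the other $n-1$ vectors, some of which already carry signs. Define $\ell$ and $b$ by adding $Y_i$, and put
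\[
x_1=\frac{\ell-b^2}{1+\ell}\,,\qquad x_2=\frac{2b}{1+\ell}\,.
\]
By \eqref{eq:update}, up to an exponentially small error the expectation of $f$ changes by
\[
\tfrac12\,\E\big[f(Q+x_1+x_2)-f(Q+x_1-x_2);\mathcal A\big]
\]
in absolute value. The $k$th derivative of $f$ is $O(p^{-k/2})$. Since $1\le\kappa\le3$ and $\theta\le1$, Taylor's theorem gives
\[
\tfrac12\{f(Q+x_1+x_2)-f(Q+x_1-x_2)\}=f'(Q)\,x_2+O\Big(\frac{|x_2|^\kappa}{p^{\kappa/2}}+\frac{|x_2||x_1|^\theta}{p^{(1+\theta)/2}}\Big)\,.
\]
By \eqref{eq:moments}, the remainders from all $n$ replacements contribute at most a constant times
\[
N\gamma^{\kappa/2}p^{-(1+\theta)/2}=\gamma^{\delta/2}p^{(1-\theta)/2}\le(\sqrt p\,\gamma^\delta)^{1/2}=\rho^{\delta/2}.
\]
Given the other vectors, $x_2$ has conditional mean $-2S^TV^{-1}m(V)$. By Lemma~\ref{lem:bilinear}(b), the leading terms contribute at most a constant times
\[
p^{-1/2}\gamma^\theta s=\gamma^{\delta/2}+\sqrt p\,\gamma^\delta=\gamma^{\delta/2}+\rho^\delta.
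\]
Both totals tend to zero. Hence \eqref{eq:signclt} holds with $Q_n$ in place of $\xi^TP\xi$.

\emph{Step 3: centering.} By Lemma~\ref{lem:bilinear}(a),
\[
J_n-1=O_P(s/N+\gamma)=O_P(N^{-1/2}+\gamma^\theta)=o_P(p^{-1/2})\,,
\]
since $\sqrt p\,\gamma^\theta\le\rho^\delta$. So $H_n=Q_n+o_P(\sqrt p)$, and $(H_T-p)/\sqrt{2p}\xrightarrow{d}\mathcal N(0,1)$. The theorem follows from $\chi^2_{1-\alpha,p}=p+z_{1-\alpha}\sqrt{2p}+o(\sqrt p)$.
\end{proof}

For Remark~\ref{rem:inflate}, note that $\|S_n\|^2-\tr V_n=\sum_{i\ne j}Y_i^TY_j$ has mean zero and variance at most $2n^2p$. Step~1 of Lemma~\ref{lem:time} then gives $H_{n_0}\le\|S_{n_0}\|^2/\{J_{n_0}\lambda_{\min}(V_{n_0})\}=(1+o_P(1))p$. By that lemma the same bound holds for $H_T$, with no condition on $\rho$.

\subsection{Proof of Theorem~\ref{th:padded}}

\begin{proof}
\emph{Step 1: the size of $D$.} H\"older's inequality gives
\begin{equation}\label{eq:abounds}
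|a_y|\le\bar a\lesssim\gamma^\theta,\qquad a_w\lesssim\gamma^\theta,\qquad\E[(w^2+y^2)\,r(\gamma v)]\lesssim\gamma^{\delta/2}.
\end{equation}
By the Cauchy--Schwarz inequality and $\E w=1$,
\[
a_w=\frac\gamma\tau\,\E\frac{w^3}{1+\gamma v}\ge\frac\gamma\tau\Big(\E\frac{w^2}{1+\gamma v}\Big)^2=(1-o(1))\,\gamma\tau\,.
\]
So $2a_w-\gamma\tau\asymp a_w$ and $N\gamma^2=p\gamma\lesssim pa_w$. Since $c_{wy}$ is bounded and $\bar a=O(|a_y|+\gamma)$, the order of $D$ stated in \eqref{eq:D} follows.

\emph{Step 2: leverages.} Work at $n=n_0$. Let $P$ now be the projection onto the column space of the matrix with rows $\sqrt{v_i}\,G_i^T$. These rows are the last $p-1$ coordinates of the $Y_i$, so Lemma~\ref{lem:eig}, \eqref{eq:trace} and \eqref{eq:signclt} apply to them. Let $V_{(i)}=\sum_{j\ne i}v_jG_jG_j^T$. On the event $\mathcal A_i$ that $V_{(i)}$ is regular,
\[
P_{ii}=r(\lambda_i\gamma v_i),\qquad\lambda_i=G_i^TV_{(i)}^{-1}G_i/\gamma\,.
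\]
Given a regular $V_{(i)}$, the variable $\lambda_i$ has variance at most $32/p$. Its conditional mean is $\tr V_{(i)}^{-1}/\gamma$, which is at most $4$ and tends to one in probability. Hence $\E[|\lambda_i-1|;\mathcal A_i]\to0$. Moreover, $\lambda_i$ and $\mathcal A_i$ are independent of $(w_i,y_i)$, and $|r(\lambda x)-r(x)|\le|\lambda-1|\,r(x)$. So for each $f\in\{w,y,w^2,y^2\}$,
\begin{equation}\label{eq:lev}
\sum f_iP_{ii}=\sum f_i\,r(\gamma v_i)+o_P\big(N\,\E[|f|\,r(\gamma v)]\big)\,.
\end{equation}
By Chebyshev's inequality for $f=w,y$, and by \eqref{eq:abounds} for $f=w^2,y^2$,
\begin{gather*}
\sum y_iP_{ii}=Na_y+o_P(N\bar a)+O_P(\sqrt N),\qquad\sum w_iP_{ii}=(1+o_P(1))Na_w+O_P(\sqrt N),\\
\sum(w_i^2+y_i^2)P_{ii}=o_P(N)\,.
\end{gather*}
In the symmetric case, where $\bar a=a_y=0$, the first relation holds for a different reason. There $\sum y_iP_{ii}$ has the law of $\sum\xi_iy_iP_{ii}$, whose second moment is at most $n$.

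\emph{Step 3: off-diagonal terms.} Write $\mathbf w=(w_i)$ and $\mathbf y=(y_i)$. Multiplying the $G_i$ by random signs replaces $P_{ij}$ by $\xi_i\xi_jP_{ij}$ and preserves the joint law of $(P,\mathbf w,\mathbf y)$. This has three consequences. First, by \eqref{eq:signclt}, $\mathbf 1^TP\mathbf 1=p+\sqrt{2p}\,Z_p$ with $Z_p\xrightarrow{d}\mathcal N(0,1)$. Second, for $\mathbf f\in\{\mathbf w,\mathbf y\}$, the off-diagonal part of $\mathbf f^TP\mathbf 1$ is $O_P(\sqrt N)$. Indeed, its second moment over the signs is at most $2\sum_{i,j}f_i^2P_{ij}^2\le2\sum f_i^2$. Third, $\mathbf f^TP\mathbf f=o_P(N)$, because it is nonnegative and its mean over the signs is $\sum f_i^2P_{ii}$. Then $\mathbf w^TP\mathbf y=o_P(N)$ as well.

\emph{Step 4: the expansion.} Let $P^\perp=I-P$. By Steps 2 and 3, $\mathbf y^T\mathbf 1=O_P(\sqrt N)$ and the weak law of large numbers,
\begin{align*}
\mathbf y^TP^\perp\mathbf 1&=-Na_y+o_P(N\bar a)+O_P(\sqrt N),&\mathbf y^TP^\perp\mathbf y&=N+o_P(N),\\
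\mathbf y^TP^\perp\mathbf w&=Nc_{wy}+o_P(N),&\mathbf w^TP^\perp\mathbf w&=N\tau+o_P(N).
\end{align*}
The projection for all $p$ coordinates is $P+P^\perp\mathbf y\mathbf y^TP^\perp/(\mathbf y^TP^\perp\mathbf y)$. Therefore
\begin{align*}
Q&=p+\sqrt{2p}\,Z_p+Na_y^2+o_P(N\bar a^2)+O_P(\sqrt N\,\bar a+1),\\
R/N&=a_w-c_{wy}a_y+o_P(a_w+\bar a)+O_P(N^{-1/2}),\\
B/N&=\tau-c_{wy}^2+o_P(1).
\end{align*}
In particular $Q=(1+o_P(1))p$, by \eqref{eq:abounds}. It follows that
\[
J^{-1}=1+2(a_w-c_{wy}a_y)-\gamma(\tau-c_{wy}^2)+o_P(a_w+\bar a+\gamma)+O_P(N^{-1/2})\,.
\]
By Step~1, each of $N\bar a^2$, $pa_w$, $p\gamma$ and $p\bar a\le(N\bar a^2+p\gamma)/2$ is $O(D)$. Also $\sqrt N\,\bar a\lesssim\sqrt D=o(D+\sqrt p)$. Multiplying the expansions of $Q$ and $J^{-1}$ and using Lemma~\ref{lem:time}, we obtain
\[
H_T=p+\sqrt{2p}\,Z_p+D+o_P(D+\sqrt p)\,.
\]
The coverage formula follows along every subsequence on which $D/\sqrt p$ converges in $[0,\infty]$, and hence along the whole sequence.
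\end{proof}

\subsection{Details of the Examples}\label{app:examples}

In a padded problem, $\Sigma=\operatorname{diag}(\Sigma_0,I_{p-1})$ and $\Omega=\operatorname{diag}(\Omega_0,\tau I_{p-1})$, where $\Sigma_0$ and $\Omega_0$ belong to the scalar problem. So $N=L(\Omega_0/\Sigma_0)^{1/p}\tau^{1-1/p}$. By Minkowski's inequality, Assumption~\ref{as:mom} holds as soon as it holds for the scalar problem, with $M$ multiplied by an absolute constant.

\begin{proof}[Proof of Theorem~\ref{th:sharp}]
Take the problems of Section~\ref{ex:rare}. The scalar mean is $2t^{-1-\delta}\to0$. The points $\pm1$ share a weight $w_0\le1$ with $w_0\to1$, and $\tau$, $\Sigma_0$ and $\Omega_0$ all tend to one. Hence $N\sim L$ and $\gamma t^2\to1$. At the point $2$ we have $w=t$ and $y\sim2t$. Since $q_0(2)\,t^\kappa=1$, Assumption~\ref{as:mom} holds for large $p$ with an absolute $M$.

At the point $2$, $r(\gamma v)\to1/2$. At $\pm1$, $r(\gamma v)$ takes a common value asymptotic to $\gamma$, and $y\to\pm1$. Since $t^{-1-\delta}\sim\gamma^\theta$,
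\[
a_y\sim\gamma^\theta,\qquad\bar a\sim\gamma^\theta+\gamma,\qquad a_w\sim\tfrac12\gamma^\theta+\gamma,\qquad c_{wy}\to0\,.
\]
So Theorem~\ref{th:padded} applies, and $D\sim p\gamma^\delta+p(\gamma^\theta+\gamma)\sim c_\delta\,p\gamma^\delta$. It remains to note that $\sqrt p\,\gamma^\delta=\rho^\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:normal}]
Here $w(x)=\sigma\exp\{-x^2/2+(x-\nu)^2/(2\sigma^2)\}$ and $y=\Omega_0^{-1/2}xw(x)$, where $x$ is the first coordinate. Also $N\sim\tau L$, so $\gamma\asymp p^{1-\beta}$. For $k>1$ and $j\ge0$, the moment $\E[w^k|x|^j]$ is finite whenever $k(1-\sigma^2)<1$.

If $\sigma^2>2/3$, then Assumption~\ref{as:mom} holds with $\delta=1$. So $\bar a\lesssim\gamma$ and $a_w\asymp\gamma$, by Step~1 of the previous subsection. Theorem~\ref{th:padded} applies with $D/\sqrt p\asymp p^{3/2-\beta}$, and $\beta^*=3/2$ as claimed.

Now let $1/2<\sigma^2\le2/3$, and put $\delta_0=(2\sigma^2-1)/(1-\sigma^2)\in(0,1]$. Assumption~\ref{as:mom} holds for every $\delta<\delta_0$. Completing the square,
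\[
\log w(x)=\frac{(x-x_*)^2}{2(1+\delta_0)}+\text{const},\qquad x_*=\frac{\nu}{1-\sigma^2}\,.
\]
On the set $\{\gamma v\ge1\}$ we have $r(\gamma v)\ge1/2$, and $|x|\ge1$ for large $p$. This set has $\pi_0$-probability $\gamma^{(1+\delta_0)/2+o(1)}$. Together with the bounds \eqref{eq:abounds} for $\delta\uparrow\delta_0$, this shows that $a_w=\gamma^{(1+\delta_0)/2+o(1)}$. It shows the same for $\E[|y|\,r(\gamma v)]$.

If $\nu=0$, the problem is symmetric and $\bar a=0$. Theorem~\ref{th:padded} gives $D/\sqrt p=\sqrt p\,\gamma^{(1+\delta_0)/2+o(1)}$. This tends to zero or to infinity according as $\beta$ is above or below $1+1/(1+\delta_0)=1/\sigma^2$.

If $\nu\ne0$, we may assume by reflection that $x_*<0$. Write $\phi$ for the standard normal density, so that $a_y=\Omega_0^{-1/2}\int x\phi(x)\,r(\gamma v(x))\,dx$. The points $x_*\pm u$ have the same value of $v$. For all $u$ above a constant $u_0$,
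\[
|x_*-u|\,\phi(x_*-u)\le\tfrac12\,(x_*+u)\,\phi(x_*+u)\,,
\]
while the range $|x-x_*|\le u_0$ contributes $O(\gamma)$ to the integrals. So the problem is not symmetric, and $\bar a\le3a_y+O(\gamma)$. Theorem~\ref{th:padded} applies. Since $\delta_0\le(1+\delta_0)/2$, it gives $D/\sqrt p=\sqrt p\,\gamma^{\delta_0+o(1)}$. This tends to zero or to infinity according as $\beta$ is above or below $1+1/(2\delta_0)=(3\sigma^2-1)/(4\sigma^2-2)$.
\end{proof}

\end{document}
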